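# Semiparametrically Efficient Estimation of Constrained Parameters of Finite or Infinite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every term of a finite or infinite sequence of parameters can be estimated efficiently, and that in a submodel the sequence is a known smooth function of a Euclidean parameter. For finite sequences Klaassen and Susyanto constructed an efficient estimator of the underlying parameter, provided the function has an inverse with bounded Jacobian. We prove that injectivity suffices. Infinite sequences are allowed as well, if the errors in the given asymptotic approximations can be bounded from the data, however slowly they vanish. Without such bounds we characterize all attainable asymptotic covariance matrices strictly above the information bound. In particular, the bound can be approached within every factor $1+\varepsilon$ if and only if the parameter and the bound are consistently estimable.

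In a family of common mean models our condition on the errors is shown to be necessary as well as sufficient for efficient estimation.

## 1. Introduction

The data are i.i.d. observations $X_1,\dots,X_n$ from a distribution $P$ in a model $\mathcal P$. On $\mathcal P$ a parameter $\theta=\theta(P)$ is defined, with $k\le\infty$ real coordinates $\theta_j$. The leading case is $\mathcal P=\{P_{\theta,G}:\theta\in\Theta,\ G\in\mathcal G\}$ with a nuisance parameter $G$. The choice $k=\infty$ covers distribution functions, cumulative hazards and elements of separable Banach spaces, since these are determined by countably many real functionals.

For every coordinate an efficient estimator $\hat\theta_{n,j}$ is available. With the notation $\mathbb G_ng=n^{-1/2}\sum_{i\le n}g(X_i)$ we thus have
$$R_{n,j}=\sqrt n(\hat\theta_{n,j}-\theta_j)-\mathbb G_n\tilde\ell_j\to_P0,\tag{1.1}$$
where $\tilde\ell_j\in L_2^0(P)$ is the efficient influence function for $\theta_j$.

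Let $N\subset\mathbb R^d$ be open. Throughout, $f:N\to\mathbb R^k$ is a known injective map with continuously differentiable coordinates $f_j$. Its Jacobian $\dot f$, with rows $\dot f_j$, has rank $d$ everywhere. We wish to estimate $\nu=f^{-1}(\theta)$ in the submodel
$$\mathcal Q=\{P\in\mathcal P:\theta(P)\in f(N)\}.\tag{1.2}$$

Klaassen and Susyanto (2015), to be called KS, prove in their Theorem 3.1 that $\nu$ has an efficient estimator under three assumptions: $k$ is finite, a least favorable sequence of submodels exists, and $f^{-1}$ is differentiable with bounded Jacobian. Klaassen and Susyanto (2016) obtain the analogue for finitely many equality constraints.

Our first main result, Theorem 3.1, removes the condition on $f^{-1}$ and extends the conclusion to $k=\infty$. The extension requires only that the approximation errors can be bounded from the data (Condition B). It involves no rates and no eigenvalue conditions. Without Condition B the theorem gives a necessary and sufficient condition for any covariance matrix strictly above the information bound to be attainable.

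Our second main result, Theorem 3.2, shows that Condition B is necessary in a family of common mean models. When it fails, the information bound may be approachable but unattainable, or it may not be approachable within any constant factor.

Section 2 extends the chain rule for scores. Section 3 contains the lower bound and the two theorems, and Section 4 constructs the estimators. Examples follow in Section 5, and Theorem 3.2 is proved in Appendix A.

Information bounds under infinitely many moment restrictions are obtained as limits by Chamberlain (1987) and Hristache and Patilea (2011). Estimators based on ever more moments or preliminary estimators are studied by Carrasco and Florens (2000), Donald, Imbens and Newey (2003) and, closest to our setting, Chen, Jacho-Chávez and Linton (2016). These authors give sufficient conditions that tie the dimension or the regularization to the sample size. See also Guerre and Wang (2026) on estimated weights and Nabi, Guo and Liu (2026) on projections under equality constraints. Ritov and Bickel (1990) exhibit unattainable information bounds. In their examples $\sqrt n$-consistency already fails, whereas in ours regular estimators exist.

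## 2. The Chain Rule for Infinitely Many Coordinates

Fix $P\in\mathcal Q$ and put $\nu_0=\nu(P)$. We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\|\cdot\|$ for the $L_2(P)$-norm, and $J$ for an identity matrix. Symmetric matrices are compared in the positive semidefinite order. A subscript $[K]$ selects the first $K$ rows, and $\Sigma_K=E\tilde\ell_{[K]}\tilde\ell_{[K]}^T$ has entries $\Sigma_{ij}$. If $k<\infty$, all coordinates beyond the $k$th are set to zero. Finally, $H$ is the closed linear span of the $\tilde\ell_j$.

A family $Q_t\in\mathcal Q$, with $t$ near $0\in\mathbb R^d$, is a *smooth submodel* at $P$ with score $s\in L_2^0(P)^d$ if
$$\nu(Q_t)=\nu_0+t+o(|t|),\qquad\int\Big(\sqrt{dQ_t}-\sqrt{dP}-\tfrac12t^Ts\sqrt{dP}\Big)^2=o(|t|^2),\tag{2.1}$$
and
$$E\tilde\ell_js^T=\dot f_j(\nu_0)\quad\text{for all }j.\tag{2.2}$$
By Le Cam's third lemma, (2.2) just says that the given estimators are regular along $Q_t$. A sequence of smooth submodels is *least favorable* if its scores converge in $L_2(P)$ to some $\dot\ell\in H^d$.

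The hypotheses of KS provide such a sequence. They assume parametric submodels of $\mathcal P$ whose scores converge to $\Sigma_k^{-1}\tilde\ell_{[k]}$. By their Proposition 2.1, the restrictions to $\theta=f(\nu)$ have scores converging to $\dot f^T(\nu_0)\Sigma_k^{-1}\tilde\ell_{[k]}$.

Now let $k\le\infty$, and let a least favorable sequence be given. Its limit $\dot\ell$ satisfies (2.2). These equations have at most one solution in $H^d$, since the difference of two solutions is orthogonal to $H$. If $u^T\dot\ell=0$, then $\dot f(\nu_0)u=0$ and hence $u=0$. So we may define
$$I=I(P)=E\dot\ell\dot\ell^T,\qquad\psi=I^{-1}\dot\ell.\tag{2.3}$$
Since $\psi\in H^d$, there are $d\times K_i$ matrices $A_i$ with $A_i\tilde\ell_{[K_i]}\to\psi$. Then
$$A_i\dot f_{[K_i]}(\nu_0)=E\,A_i\tilde\ell_{[K_i]}\dot\ell^T\to J.$$
Therefore $A_i$ may be replaced by $(A_i\dot f_{[K_i]}(\nu_0))^{-1}A_i$ without affecting the convergence. This establishes the following result.

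**Proposition 2.1.** *Let a least favorable sequence exist at $P$. Then $\dot\ell$ is the unique solution of (2.2) in $H^d$, and $I$ is nonsingular. For every $\delta>0$ there are an integer $K_0$ and a $d\times K_0$ matrix $A_0$ with*
$$A_0\dot f_{[K_0]}(\nu_0)=J,\qquad\|A_0\tilde\ell_{[K_0]}-\psi\|<\delta.\tag{2.4}$$

## 3. Convolution Theorem and Main Results

An estimator $T_n$ of $\nu$ is *regular* at $P$ if $\sqrt n(T_n-\nu(Q_{h/\sqrt n}))$ has the same limit law under $Q_{h/\sqrt n}$ for all $h$ and all smooth submodels. Let $s_i$ be the scores of a least favorable sequence. By the convolution theorem (van der Vaart, 1998, Theorems 8.8 and 25.20), this limit law has $\mathcal N(0,(Es_is_i^T)^{-1})$ as a convolution factor for every $i$. By Lévy's continuity theorem, $\mathcal N(0,I^{-1})$ is a factor too. Thus $I^{-1}$ is the information bound in $\mathcal Q$.

We call $T_n$ *efficient* at $P$ if
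$$\sqrt n(T_n-\nu_0)=\mathbb G_n\psi+o_P(1).\tag{3.1}$$
Such an estimator is regular. Indeed, for the score $s$ of any smooth submodel, $s-\dot\ell$ is orthogonal to $H$, so that $E\psi s^T=J$.

We measure the error in the normal approximation of the $j$th given estimator by
$$\rho_{n,j}(P)=E\min(|R_{n,j}|,1)+E\big[\tilde\ell_j^2\min(|\tilde\ell_j|/\sqrt n,1)\big].\tag{3.2}$$
By (1.1) and dominated convergence, $\rho_{n,j}(P)\to0$ for every $j$ and $P$.

**Condition B.** There are statistics $\hat\rho_{n,j}\in[0,\infty]$ such that, for every $P\in\mathcal Q$,
$$\hat\rho_{n,j}\to_P0\ \text{ for each }j,\qquad P\big(\rho_{n,j}(P)\le\hat\rho_{n,j}\text{ for all }j\big)\to1.$$

**Remark 3.1.** Condition B holds if $\mathcal Q$ is the union of increasing sets $\mathcal Q_1,\mathcal Q_2,\dots$ with $\sup_{\mathcal Q_i}\rho_{n,j}\to0$ for all fixed $i$ and $j$. To see this, let $i_n\to\infty$ so slowly that $\max_{j\le i_n}\sup_{\mathcal Q_{i_n}}\rho_{n,j}\to0$, and take $\hat\rho_{n,j}=\sup_{\mathcal Q_{i_n}}\rho_{n,j}$. Example 5.2 uses random bounds.

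A function on $\mathcal Q$ is *consistently estimable* if some sequence of statistics converges to it in probability under every $P\in\mathcal Q$. We say that an estimator *attains* a matrix valued function $V$ if at every $P\in\mathcal Q$ it is regular with limit law $\mathcal N(0,V(P))$.

**Theorem 3.1.** *Let (1.1) hold on $\mathcal Q$, and let $f$ be injective and continuously differentiable with Jacobian of rank $d$.*

*(i) Suppose that (a) $k<\infty$ and $\Sigma_k$ is nonsingular, or that (b) $k\le\infty$ and Condition B holds. Then there is an estimator of $\nu$ that is efficient at every $P\in\mathcal Q$ at which a least favorable sequence exists.*

*In the next two parts let $k\le\infty$, and let a least favorable sequence exist at every $P\in\mathcal Q$. Condition B is not assumed.*

*(ii) Let $V(P)-I^{-1}(P)$ be symmetric and positive definite for all $P\in\mathcal Q$. Then some estimator attains $V$ if and only if $\nu$ and $V$ are consistently estimable. In that case there is also an asymptotically linear estimator attaining some $V_0\le V$.*

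*(iii) The following are equivalent: for every $\varepsilon>0$ some $V\le(1+\varepsilon)I^{-1}$ is attained; $\nu$ and $I$ are consistently estimable.*

The proof of (i)(a) uses the assumptions only at the distribution under consideration, so this part contains Theorem 3.1 of KS. Parts (ii) and (iii) may be compared with Klaassen (1987), where asymptotically linear estimation is characterized by consistent and $\sqrt n$-unbiased estimation of the influence function. Here only a $d\times d$ matrix has to be estimated besides $\nu$, and there is no requirement on the bias.

To show that these distinctions are real, take a nonempty Borel set $\mathcal S\subset\mathbb N^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$, and a number $c\in[0,1)$. Let $\mathcal G$ consist of the laws of all sequences $Z=(Z_j)$ of independent variables with means zero and variances $\sigma_j^2$ such that
$$\inf_j\sigma_j^2>c,\qquad\sup_j4^{-j}\sigma_j<\infty,\qquad|Z_j|\le Ca_j\ \text{ a.s. for all }j,\tag{3.3}$$
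for some $a\in\mathcal S$ and $C<\infty$ depending on the law. Let $\mathcal P$ consist of the laws of $\theta+Z$, and put $f_j(\nu)=2^{-j}\nu$ for $\nu\in\mathbb R$. After rescaling, the components have the common mean $\nu$. We take the sample means for $\hat\theta_{n,j}$. They are efficient, since $\tilde\ell_j=Z_j$ is the score of the path $(1+tZ_j)\,dP$.

**Theorem 3.2.** *In this model a least favorable submodel exists at every $P\in\mathcal Q$, and $I=\sum_j4^{-j}\sigma_j^{-2}$.*

*(i) The following are equivalent:*

- *some estimator is efficient at every $P\in\mathcal Q$;*
- *Condition B holds;*
- *there is an $a^*\in\mathbb N^{\mathbb N}$ with $\sup_ja_j/a_j^*<\infty$ for every $a\in\mathcal S$.*

*(ii) If $\mathcal S=\mathbb N^{\mathbb N}$ and $c>0$, then some $V\le(1+\varepsilon)/I$ is attained for every $\varepsilon>0$, but no estimator is efficient at every $P\in\mathcal Q$.*

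*(iii) If $\mathcal S=\mathbb N^{\mathbb N}$ and $c=0$, then every attained $V$ satisfies $\sup_{\mathcal Q}VI=\infty$.*

After multiplication of the $j$th component by $8^{-j}$, the observations have a finite second moment in $\ell_2$. So efficiency need not be inherited even for a Hilbert space valued mean that lies on a straight line. We do not claim that Condition B is necessary in every model.

## 4. Estimators of the Underlying Parameter

In this section "w.h.p." means with probability tending to one. A statistic gets an arbitrary fixed value wherever its definition fails. When a point has to be selected from a compact set we take the lexicographically smallest one, which makes the selections below measurable.

For a $K\times d$ matrix $D$ of rank $d$ and a positive definite $W$, put
$$A(D,W)=(D^TW^{-1}D)^{-1}D^TW^{-1}.$$
This matrix $A$ satisfies $AD=J$, and the Gauss–Markov theorem gives
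$$AWA^T=(D^TW^{-1}D)^{-1}\le A'WA'^T\quad\text{whenever }A'D=J.\tag{4.1}$$

Like KS, we update a $\sqrt n$-consistent estimator $\bar\nu_n$ to
$$T=\bar\nu_n+\hat A\big(\hat\theta_{n,[K]}-f_{[K]}(\bar\nu_n)\big),\qquad\text{where }\hat A\dot f_{[K]}(\bar\nu_n)=J.\tag{4.2}$$
Then
$$\sqrt n(T-\nu_0)=\hat A\,\mathbb G_n\tilde\ell_{[K]}+\hat AR_{n,[K]}+\hat A\Delta_{n,K},\tag{4.3}$$
with
$$\Delta_{n,K}=\sqrt n\big[f_{[K]}(\nu_0)-f_{[K]}(\bar\nu_n)-\dot f_{[K]}(\bar\nu_n)(\nu_0-\bar\nu_n)\big].$$
If $K$ is fixed and $\hat A\to_PA$, then $T$ is asymptotically linear with influence function $A\tilde\ell_{[K]}$. Three lemmas supply the covariance estimator, the number of usable coordinates, and $\bar\nu_n$.

The covariance estimator is a variant of the characteristic function method of KS. Let $m=\lfloor\sqrt n\rfloor$. For an estimator $U_n$, let $U_m^{(1)},\dots,U_m^{(m)}$ be its values on consecutive disjoint blocks of $m$ observations. With unit vectors $u_i$, put
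$$\hat\phi_n(t)=\Big|\frac1m\sum_{b=1}^m\exp\big(\mathrm i\sqrt m\,t^TU_m^{(b)}\big)\Big|,\qquad\hat\Sigma_{n,ij}=\frac12\log\frac{\hat\phi_n(u_i-u_j)}{\hat\phi_n(u_i+u_j)}.\tag{4.4}$$
These entries are symmetric in $i$ and $j$.

**Lemma 4.1.** *If $\sqrt n(U_n-\tau)$ has limit law $\mathcal N(0,\Sigma)$, then $\hat\phi_n(t)\to_P\phi(t)=\exp(-t^T\Sigma t/2)$ and $\hat\Sigma_{n,ij}\to_P\Sigma_{ij}$. For $U_n=\hat\theta_n$ and $t=u_i\pm u_j$,*
$$E|\hat\phi_n(t)-\phi(t)|\le m^{-1/2}+12(\rho_{m,i}+\rho_{m,j}).\tag{4.5}$$

**Proof.** Subtracting $\tau$ from every $U_m^{(b)}$ does not change the modulus in (4.4), and the average has variance at most $1/m$. Hence
$$E|\hat\phi_n(t)-\phi(t)|\le m^{-1/2}+\big|E\exp(\mathrm i\sqrt m\,t^T(U_m-\tau))-\phi(t)\big|,$$
which gives the first assertion.

For (4.5), put $\xi=\tilde\ell_i\pm\tilde\ell_j$ and $\Lambda(\xi)=E[\xi^2\min(|\xi|/\sqrt m,1)]$. Dropping the remainders (1.1) changes the last expectation by at most $2E\min(|R_{m,i}|,1)+2E\min(|R_{m,j}|,1)$. Taylor's formula gives
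$$m\big|Ee^{\mathrm i\xi/\sqrt m}-1+E\xi^2/(2m)\big|\le\Lambda(\xi).$$
The convex function $g(x)=e^{-x}-1+x$ lies between $0$ and $\min(x,x^2/2)$ for $x\ge0$. So Jensen's inequality yields $m\,g(E\xi^2/(2m))\le\Lambda(\xi)/2$. Since $|z^m-w^m|\le m|z-w|$ on the unit disk, we obtain
$$|E\exp(\mathrm i\,\mathbb G_m\xi)-\phi(t)|\le\tfrac32\Lambda(\xi).$$
Finally, $|\xi|\le2\max(|\tilde\ell_i|,|\tilde\ell_j|)$ implies $\Lambda(\xi)\le8\Lambda(\tilde\ell_i)+8\Lambda(\tilde\ell_j)$. □

From now on $\hat\phi_n$ and $\hat\Sigma_{n,ij}$ refer to $U_n=\hat\theta_n$, and $\hat\Sigma_{n,K}=(\hat\Sigma_{n,ij})_{i,j\le K}$.

**Lemma 4.2.** *Under Condition B there are integer valued statistics $\hat K_n$ with the following property. For every $P\in\mathcal Q$ we have $\hat K_n\to_P\infty$, and there are constants $K_n\to\infty$ such that w.h.p. $\hat K_n\le K_n$ and*
$$\max_{j\le K_n}|R_{n,j}|\le K_n^{-2},\qquad\max_{j\le K_n}|\hat\theta_{n,j}-\theta_j|\le2n^{-1/4},\tag{4.6}$$
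$$\max_{i,j\le\hat K_n}|\hat\Sigma_{n,ij}-\Sigma_{ij}|\le2\hat K_n^{-3}.\tag{4.7}$$

**Proof.** Put
$$r_n(K)=m^{-1/2}+\sum_{j\le K}(\rho_{m,j}+\rho_{n,j}).$$
Define $\hat r_n(K)$ in the same way from the statistics of Condition B, computing $\hat\rho_{m,j}$ from the first block. Let $K_n$ be the largest $K$ with $r_n(K)\le K^{-8}$, and let $\hat L_n$ be the largest $K$ with $\hat r_n(K)\le K^{-8}$. Then $K_n\to\infty$, $\hat L_n\to_P\infty$, and w.h.p. $\hat L_n\le K_n$.

Let $\hat K_n$ be the largest $K\le\hat L_n$ such that $\hat\phi_n(u_i\pm u_j)\ge1/\hat L_n$ for all $i,j\le K$. Each $\hat\phi_n(u_i\pm u_j)$ has a positive limit, so $\hat K_n\to_P\infty$.

By Markov's inequality, the first part of (4.6) fails with probability at most $K_n^2r_n(K_n)\to0$. From (3.2) we get $E\tilde\ell_j^2\le1+\sqrt n\rho_{n,j}$. Chebyshev's inequality therefore gives
$$P\Big(\max_{j\le K_n}|\mathbb G_n\tilde\ell_j|>n^{1/4}\Big)\le\sum_{j\le K_n}(n^{-1/2}+\rho_{n,j})\le K_nr_n(K_n)\to0,$$
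and the second part follows.

By (4.5), the probability that $|\hat\phi_n-\phi|>K_n^{-4}$ at some $u_i\pm u_j$ with $i,j\le K_n$ is at most
$$2K_n^2\cdot K_n^4\cdot24\,r_n(K_n)\le48K_n^{-2}.$$
So w.h.p., for $i,j\le\hat K_n$, the logarithms of $\hat\phi_n$ and $\phi$ at these points differ by at most $\hat L_n^{-4}/(\hat L_n^{-1}-\hat L_n^{-4})\le2\hat L_n^{-3}$. This proves (4.7). □

The next proof exhausts $N$ by compact sets. This device goes back to Le Cam; see Theorem 2.5.1 of Bickel et al. (1993).

**Lemma 4.3.** *If $k<\infty$ or Condition B holds, then $\nu$ is consistently estimable. Whenever $\nu$ is consistently estimable, it has an estimator $\bar\nu_n\in N$ that is $\sqrt n$-consistent at every $P\in\mathcal Q$.*

**Proof.** Take nonempty compact sets $N_i\subset\operatorname{int}N_{i+1}$ with union $N$, and let $i_0$ be the first index with $\nu_0\in N_{i_0}$. If $k<\infty$, put $\hat K_n=k$ in this proof.

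Find the first $N_i$ that contains a point $t$ with
$$\max_{j\le\hat K_n}|\hat\theta_{n,j}-f_j(t)|\le2n^{-1/4},$$
and let $\tilde\nu_n$ be such a point. By (4.6), or by (1.1) if $k<\infty$, the point $\nu_0$ qualifies w.h.p. In that event $\tilde\nu_n\in N_{i_0}$ and $|f_j(\tilde\nu_n)-f_j(\nu_0)|\le4n^{-1/4}$ for $j\le\hat K_n$. On the compact set $N_{i_0}$, the continuous injection $f$ is a homeomorphism onto its image in the product topology. Hence $\tilde\nu_n\to_P\nu_0$.

For the second assertion, note that for each $i$ there is an integer $L_i$ with
$$|s-t|\le L_i|f_{[L_i]}(s)-f_{[L_i]}(t)|,\qquad s,t\in N_i.\tag{4.8}$$
Otherwise there are $s_L\ne t_L$ in $N_i$ with $|f_{[L]}(s_L)-f_{[L]}(t_L)|<|s_L-t_L|/L$ for all $L$. Along a subsequence, $s_L\to s$, $t_L\to t$ and $(s_L-t_L)/|s_L-t_L|\to u$. Then $f(s)=f(t)$, so $s=t$. Continuous differentiability now gives $\dot f_j(s)u=0$ for all $j$, contradicting the rank assumption.

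Let $\bar\nu_{n,i}$ minimize $|\hat\theta_{n,[L_i]}-f_{[L_i]}(t)|$ over $t\in N_i$. For $i\ge i_0$, (4.8) yields
$$|\bar\nu_{n,i}-\nu_0|\le2L_i|\hat\theta_{n,[L_i]}-f_{[L_i]}(\nu_0)|=O_P(n^{-1/2}).$$
Given any consistent $\tilde\nu_n$, let $\hat\imath$ be the first index with $\tilde\nu_n\in N_{\hat\imath}$. Then w.h.p. $\hat\imath\in\{i_0,i_0+1\}$, so $\bar\nu_n=\bar\nu_{n,\hat\imath}$ is $\sqrt n$-consistent. □

**Proof of Theorem 3.1(i).** In case (a), use (4.2) with $K=k$ and $\hat A=A(\dot f(\bar\nu_n),\hat\Sigma_{n,k})$. The resulting influence function is $\psi$, because Proposition 2.1 gives $\dot\ell=\dot f^T(\nu_0)\Sigma_k^{-1}\tilde\ell_{[k]}$.

In case (b) we combine ridge regularization (cf. Carrasco and Florens, 2000) with sample splitting (Schick, 1986; Klaassen, 1987). Let there be $2n$ observations; an odd one may be discarded. Compute $\bar\nu_n$, $\hat\Sigma_n$ and $\hat K_n$ from the first half.

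Let $\kappa$ be the largest $K\le\hat K_n$ such that the ball $\{t:|t-\bar\nu_n|\le n^{-1/4}\}$ lies in $N$ and
$$|\dot f_{[K]}(t)-\dot f_{[K]}(\bar\nu_n)|\le1/K\quad\text{on this ball}.\tag{4.9}$$
Then $\kappa\to_P\infty$, and w.h.p. the ball contains $\nu_0$. Put
$$D=\dot f_{[\kappa]}(\bar\nu_n),\qquad W=\hat\Sigma_{n,\kappa}+J/\kappa,\qquad\hat A=A(D,W).$$
By (2.4), $D$ has rank $d$ w.h.p. By (4.7), w.h.p. $|\hat\Sigma_{n,\kappa}-\Sigma_\kappa|\le2\kappa^{-2}\le1/(2\kappa)$, and hence
$$\Sigma_\kappa+J/(2\kappa)\le W\le\Sigma_\kappa+2J/\kappa.$$

Take $A_0$ from (2.4), and apply (4.1) with $A'=(A_0\dot f_{[K_0]}(\bar\nu_n))^{-1}A_0$, padded with zero columns. Taking traces and letting $\delta\downarrow0$, we find
$$\|\hat A\tilde\ell_{[\kappa]}\|^2+|\hat A|^2/(2\kappa)\le\|\psi\|^2+o_P(1).\tag{4.10}$$
Here the norms are computed with the first half of the sample held fixed. In particular, $|\hat A|=O_P(\sqrt\kappa)$. With (4.9) this gives $\hat A\dot f_{[\kappa]}(\nu_0)\to_PJ$. Since $\dot\ell$ satisfies (2.2) and $\|\psi\|^2=\operatorname{tr}I^{-1}$, it follows from (4.10) that
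$$\|\hat A\tilde\ell_{[\kappa]}-\psi\|^2=\|\hat A\tilde\ell_{[\kappa]}\|^2-2\operatorname{tr}\big(\hat A\dot f_{[\kappa]}(\nu_0)I^{-1}\big)+\|\psi\|^2\to_P0.\tag{4.11}$$

Now form $T$ by (4.2), with $K=\kappa$ and with $\hat\theta_n$ computed from the second half. In (4.3), $\mathbb G_n$ and $R_n$ then refer to that half. By (4.11) and Chebyshev's inequality, applied conditionally on the first half, the first term of (4.3) is $\mathbb G_n\psi+o_P(1)$. By (4.6) and (4.9), the other two terms satisfy w.h.p.
$$|\hat AR_{n,[\kappa]}|\le|\hat A|\sqrt\kappa\,K_n^{-2}=o_P(1),\qquad|\hat A\Delta_{n,\kappa}|\le|\hat A|\,\kappa^{-1}\sqrt n\,|\bar\nu_n-\nu_0|=o_P(1).$$
Interchange the two halves and average the two resulting estimators. The average satisfies (3.1) for the full sample. □

**Proof of Theorem 3.1(ii).** An estimator attaining $V$ is consistent, and Lemma 4.1 turns it into a consistent estimator of $V$.

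Conversely, let $\hat V_n$ be consistent for $V$, and take $\bar\nu_n$ from Lemma 4.3. Put
$$D_K=\dot f_{[K]}(\nu_0),\qquad W_K=\Sigma_K+J/K,\qquad M_K=D_K^TW_K^{-1}D_K,$$
and let $\lambda_K$ be the smallest eigenvalue of $M_K-V^{-1}$. Choose $\eta>0$ such that $V-I^{-1}-\eta J$ is positive definite. By (4.1) and (2.4) with small $\delta$, we have for all large $K$
$$M_K^{-1}\le A_0\Sigma_{K_0}A_0^T+A_0A_0^T/K\le I^{-1}+\eta J.$$
Thus $\liminf_K\lambda_K>0$, and there is a $K_1$, depending on $P$, with $K_1\lambda_{K_1}>2$.

Substituting $\bar\nu_n$, $\hat\Sigma_{n,K}$ and $\hat V_n$ gives estimators $\hat D_K$, $\hat W_K$ and $\hat\lambda_K$, which are consistent for each fixed $K$. Let $T_{n,K}$ be (4.2) with $\hat A=A(\hat D_K,\hat W_K)$, and define
$$\hat\chi_K=\min\{1,(K\hat\lambda_K-1)^+\},\qquad\hat w_K=\hat\chi_K\prod_{L<K}(1-\hat\chi_L),\qquad S_n=\sum_{K\le n}\hat w_KT_{n,K}.\tag{4.12}$$
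W.h.p. $\hat\chi_{K_1}=1$, and then the weights sum to one and vanish beyond $K_1$. Each $\hat w_K$ converges in probability to a constant $w_K$. If $\lambda_K\le0$, then w.h.p. $\hat w_K=0$.

If $\lambda_K>0$, then $D_K$ has rank $d$, and $T_{n,K}$ is asymptotically linear with influence function $\psi_K=A(D_K,W_K)\tilde\ell_{[K]}$. This function satisfies $E\psi_K\psi_K^T\le M_K^{-1}\le V$. By (2.2), it also satisfies $E\psi_Ks^T=J$ for the score $s$ of every smooth submodel.

Consequently, $S_n$ is asymptotically linear with influence function $\psi_V=\sum w_K\psi_K$, and $E\psi_Vs^T=J$. So $S_n$ is regular and $V_0=E\psi_V\psi_V^T$ is nonsingular. By convexity, $V_0\le V$.

To attain $V$ exactly we add noise extracted from the data. Let $\hat V_{0,n}$ be the estimator of $V_0$ from Lemma 4.1, and put
$$\zeta_n=\sqrt{m/2}\;\hat V_{0,n}^{-1/2}\big(S_m^{(1)}-S_m^{(2)}\big).$$
This vector is asymptotically standard normal. Up to $o_P(1)$ it depends on $2m=o(n)$ observations, so it is asymptotically independent of $(\mathbb G_n\psi_V,\mathbb G_ns)$. Consider
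$$S_n+n^{-1/2}(\hat V_n-\hat V_{0,n})_+^{1/2}\zeta_n,$$
where the subscript $+$ denotes the positive part of a symmetric matrix. Its normalized error and $\mathbb G_ns$ are jointly asymptotically normal. The error has limit covariance $V$, and the cross-covariance is $J$. By Le Cam's third lemma, this estimator attains $V$. □

**Proof of Theorem 3.1(iii).** If $\nu$ and $I$ are consistently estimable, apply (ii) with $V=(1+\varepsilon)I^{-1}$.

Conversely, let $V_i\le(1+2^{-i})I^{-1}$ be attained for $i=1,2,\dots$ Then $\nu$ is consistently estimable, and by Lemma 4.1 so is each $V_i$. The convolution theorem gives $V_i\ge I^{-1}$. For $u\ne0$, the functions $g_i=\log u^TV_iu$ therefore converge to $\log u^TI^{-1}u$, with $|g_{i+1}-g_i|\le2^{-i}$ on $\mathcal Q$.

Take consistent estimators $\hat g_i$, truncate $\hat g_{i+1}-\hat g_i$ to $[-2^{-i},2^{-i}]$, and add all truncated differences to $\hat g_1$. By dominated convergence, the sum is consistent for $\log u^TI^{-1}u$. Finitely many vectors $u$ determine $I^{-1}$ by polarization. □

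## 5. Examples

Three examples illustrate Theorem 3.1(i). The first has $k=2$ and the other two have $k=\infty$.

**Example 5.1. A curve that returns to itself**

Let $f(\nu)=(\sin\nu,\sin2\nu)^T$ for $|\nu|<\pi$, and let $\Sigma_2$ be nonsingular. This map is injective with nonvanishing derivative. Both ends of the curve approach $f(0)$ transversally, so $f^{-1}$ is discontinuous there. At $\nu_0=0$, the point of the curve nearest to $\hat\theta_n$ lies on one of these ends with positive limiting probability. Hence the preliminary estimator (4.5) of KS is inconsistent.

The introduction of Klaassen and Susyanto (2016) quotes the result of KS for all injective $f$ of full rank, but this example shows that the construction in KS does not cover them. Theorem 3.1(i)(a) does.

**Example 5.2. Infinitely many normal variables with a common mean**

Let $X=\nu\mathbf 1+Z$, where $Z$ is a centered Gaussian sequence with unknown covariance. We assume only that the $\Sigma_K$ are nonsingular and that $I_K=\mathbf 1^T\Sigma_K^{-1}\mathbf 1$ has a finite limit $I$. The sample means have $\tilde\ell_j=Z_j$.

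The variables $s_K=\mathbf 1^T\Sigma_K^{-1}Z_{[K]}$ satisfy $\|s_L-s_K\|^2=I_L-I_K$ for $L\ge K$. So they converge to some $s\in H$ with $EZ_js=1$ for all $j$. The law of $X+t\mathbf 1$ has density $\exp(ts-t^2I/2)$ with respect to that of $X$. These laws therefore form a least favorable submodel.

With $\sigma_j^2=EZ_j^2$ we have $\rho_{n,j}\le2\sigma_j^3/\sqrt n$, but the $\sigma_j$ may grow arbitrarily fast. Put $\hat\sigma_{n,j}=2^j|X_{1,j}-X_{2,j}|\log n$. Then
$$P(\hat\sigma_{n,j}<\sigma_j\text{ for some }j)\le\sum_j2^{-j}/\log n\to0.$$
Thus Condition B holds with $\hat\rho_{n,j}=2\hat\sigma_{n,j}^3/\sqrt n$, and a single estimator attains $1/I$ at every such covariance. This extends Example 5.4 of KS to $k=\infty$. By Theorem 3.2, normality cannot simply be omitted.

**Example 5.3. Known marginal distributions**

Infinitely many equality constraints correspond to $f(\nu)=(\nu,0,0,\dots)$. Let $X=(Y_1,\dots,Y_p)$ have known marginal distribution functions $F_1,\dots,F_p$, and let $\theta_1=\nu=Eg(X)$ for a bounded function $g$. As further coordinates take $P(Y_r\le q)-F_r(q)$ for $r\le p$ and rational $q$. For the empirical estimators, $\sqrt n\rho_{n,j}$ is bounded by a known constant, so Condition B holds.

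Let $\psi$ be the residual of $\tilde\ell_1$ after projection on the closed span of $\tilde\ell_2,\tilde\ell_3,\dots$, and suppose $\psi\ne0$. Then $s=\psi/\|\psi\|^2\in H$ satisfies (2.2). The signed measure $(1+ts)\,dP$ has the prescribed marginals, and its negative part has mass at most $t^2E[s^21_{\{|ts|>1\}}]=o(t^2)$. Since $|\sqrt{(1+x)^+}-1|\le|x|$, dominated convergence shows that its normalized positive part satisfies (2.1).

The marginals of this probability measure are within $o(t^2)$ of the $F_r$ in total variation. Replace each coordinate by a maximally coupled variable with law $F_r$. This changes the joint law by $o(t^2)$ in total variation, which preserves (2.1), and it produces a least favorable submodel in $\mathcal Q$.

So one estimator is efficient at every $P$ with $\psi\ne0$. Bickel, Ritov and Wellner (1991) obtained efficiency for $p=2$ when $P$ is bounded below by a multiple of the product of its marginals. No condition of this kind is needed here.

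## Appendix A. Proof of Theorem 3.2

**A least favorable submodel.** Fix $P\in\mathcal Q$. Let $G_j$ be the law of $Z_j$, and put $b_j=Ca_j$ as in (3.3). Write $\sigma_*^2=\inf_j\sigma_j^2$, and choose $\eta\in(0,1)$ with $(1-\eta)\sigma_*^2>c$. For $t^2\le\eta\sigma_*^2$, put $t_j=2^{-j}t$ and
$$G_{j,t}(dz)=\begin{cases}(1+t_jz/\sigma_j^2)\,G_j(dz),&|t_j|b_j\le\eta\sigma_j^2,\\[2pt](1-t_j^2/\sigma_j^2)\,G_j(dz)+(t_j^2/\sigma_j^2)\,\delta_{\sigma_j^2/t_j}(dz),&\text{otherwise.}\end{cases}$$
In both cases $G_{j,t}$ has mean $t_j$, second moment at most $2\sigma_j^2$, and support in $[-b_j/\eta,b_j/\eta]$. Moreover, $G_{j,t}\ge(1-\eta)G_j$, so its variance is at least $(1-\eta)\sigma_j^2$. After centering, the product of the $G_{j,t}$ thus satisfies (3.3). Shifting the uncentered product by $f(\nu_0)$ gives a law $Q_t\in\mathcal Q$ with $\nu(Q_t)=\nu_0+t$.

In both cases we also have $\int(\sqrt{dG_{j,t}}-\sqrt{dG_j})^2\le2t_j^2/\sigma_j^2$. Put $s=\sum_j2^{-j}Z_j/\sigma_j^2$, with partial sums $s_L$. Let $Q_{t,L}$ be obtained by perturbing only the first $L$ factors. For small $t$ these factors are all of the first kind, so $Q_{t,L}$ is differentiable in quadratic mean with score $s_L$. Squared Hellinger distances are subadditive over products, and hence
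$$\int\big(\sqrt{dQ_t}-\sqrt{dQ_{t,L}}\big)^2\le2t^2\|s-s_L\|^2.$$
Letting $t\to0$ and then $L\to\infty$ proves (2.1). Since $s\in H$ and $EZ_js=2^{-j}$, the submodel is least favorable, with $I=\|s\|^2=\sum_j4^{-j}\sigma_j^{-2}$.

**Proof of (i).** If $a^*$ exists, then $\rho_{n,j}(P)\le C_P(a_j^*)^3/\sqrt n$ for a constant $C_P$. So Condition B holds with $\hat\rho_{n,j}=(a_j^*)^3n^{-1/4}$. Condition B in turn yields an efficient estimator, by Theorem 3.1(i).

Suppose now that no $a^*$ exists. A *tree* is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. Call a node *splitting* if it has infinitely many immediate successors in the tree. We use the following theorem of Kechris (1977).

*For every analytic set in $\mathbb N^{\mathbb N}$, either one sequence eventually dominates each of its members, or the set contains all infinite branches of a tree in which every node has a splitting extension.*

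For $\mathcal S$ the second alternative holds. Assume that $T_n$ is efficient at every $P\in\mathcal Q$. We shall construct a member of $\mathcal Q$ at which $T_n$ is not $\sqrt n$-consistent. The construction uses a remote atom, as in Bahadur and Savage (1956), at every stage of a diagonal argument in the spirit of Ritov and Bickel (1990).

All laws $P_i$ below have $\nu=0$ and $\sigma_j\ge1$ for all $j$, so that $I\le1/3$. Under $P_0$ let every $Z_j$ be uniform on $\{-1,1\}$. Put $n_0=1$ and choose a splitting node $\tau_1$.

At stage $i\ge1$ we are given a splitting node $\tau_i$, of length $j-1\ge i-1$ say, and a law $P_{i-1}\in\mathcal Q$ that agrees with $P_0$ from coordinate $j$ on. Put $h=i2^j$, and consider the tilted laws
$$dP'_n=(1+hZ_j/\sqrt n)\,dP_{i-1}.$$
By efficiency at $P_{i-1}$ and Le Cam's third lemma, $\sqrt nT_n$ has limit law $\mathcal N(i/I,1/I)$ under $P'_n$, where $I=I(P_{i-1})$. Since $I^{-1/2}-I^{1/2}>1$, this law gives $(i,\infty)$ a mass greater than $\Phi(1)>3/4$. Hence we can choose $n=n_i>n_{i-1}$ with
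$$P'_n(\sqrt nT_n>i)>\tfrac34,\qquad h/\sqrt n\le2^{-i}/(8n_{i-1}).\tag{A.1}$$

Under $P'_n$ the $j$th coordinate has mean $h/\sqrt n$. Put
$$\epsilon=1/(8n),\qquad M=8(1-\epsilon)h\sqrt n\ge1.$$
Obtain $P_i$ from $P'_n$ by replacing this coordinate by $-M$ with probability $\epsilon$. Its mean is then zero and its variance lies in $[1,1+8h^2]$. As $h\le4^j$, we have $1\le\sigma_j\le3\cdot4^j$. Only finitely many coordinates have been changed so far, and hence $P_i\in\mathcal Q$. To complete the stage, extend $\tau_i$ within the tree by an entry of size at least $M$, and then further to a splitting node $\tau_{i+1}$.

The nodes $\tau_i$ determine a branch $a\in\mathcal S$. Let $P_\infty$ be the product law that carries all the modifications. Under $P_\infty$ we have $|Z_j|\le a_j$ and $1\le\sigma_j\le3\cdot4^j$ for all $j$. So $P_\infty\in\mathcal Q$, with $\nu=0$.

The total variation distance between $P_{i-1}$ and $P_i$ is at most $h/\sqrt{n_i}$. By (A.1), $P_\infty$ is therefore within $1/(8n_i)$ of $P_i$. Also, $P_i$ is within $1/(8n_i)$ of the tilted law used at stage $i$. For samples of size $n_i$ this gives
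$$P_\infty(\sqrt{n_i}\,T_{n_i}>i)\ge\tfrac34-\tfrac18-\tfrac18=\tfrac12\quad\text{for all }i,$$
which contradicts efficiency at $P_\infty$. □

**Proof of (ii).** The estimator $2\hat\theta_{n,1}$ is consistent for $\nu$. With the sample variances $\hat\sigma_{n,j}^2$, the sum $\sum_j4^{-j}/\max(\hat\sigma_{n,j}^2,c)$ is consistent for $I$, by dominated convergence. Theorem 3.1(iii) gives the first claim. The second follows from (i), since $a_j=ja_j^*$ rules out any proposed $a^*$. □

**Proof of (iii).** We use a category argument; for the link between consistent estimation and Baire classes see Le Cam and Schwartz (1960). Let
$$\Omega=\prod_j\{2^j,2^j+1,\dots\},$$
a product of discrete spaces and hence completely metrizable. For $q\in\Omega$, let $P_q$ have $\nu=0$ and symmetric components, with $|Z_j|=q_j$ with probability $q_j^{-2}$ and $|Z_j|=4^{-j}$ otherwise. Then $1\le\sigma_j^2\le2$, so $P_q\in\mathcal Q$ and $I(P_q)\le1/3$. The map $q\mapsto P_q$ is continuous in total variation, because changing the coordinates beyond the $L$th moves $P_q$ by at most $\sum_{j>L}4^{-j}$.

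Let $T_n$ attain $V$. Since $V(P_q)\ge3$, the limit of $P_q(\sqrt n|T_n|\le1)$ is at most $2/\sqrt{6\pi}<1/2$. Thus the closed sets
$$\Omega_r=\big\{q:P_q(\sqrt n|T_n|\le1)\le\tfrac12\text{ for all }n\ge r\big\}$$
cover $\Omega$. By Baire's theorem, some $\Omega_r$ contains all $q$ with certain prescribed values $q_1,\dots,q_L$.

Take such a $q$, fix $j>L$, and let $q_j\to\infty$. Then $P_q$ converges in total variation to a law $P^*$ under which $|Z_j|=4^{-j}$ a.s. As $c=0$, we have $P^*\in\mathcal Q$, with $I(P^*)\ge4^j$. The inequalities defining $\Omega_r$ pass to the limit, so $P^*(\sqrt n|T_n|\le1)\le1/2$ for all $n\ge r$. This forces $V(P^*)\ge1$. Hence $V(P^*)I(P^*)\ge4^j$, and $j>L$ was arbitrary. □
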